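\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the hardness of local and approximate minimization\\ for the $L_1-L_2$ regularization problem}
\author{Claude}
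\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference of the $L_1$ and $L_2$ norms is a widely used nonconvex regularizer for sparse reconstruction. Ouyang and Yates proved that the resulting problems are NP-hard to solve to exact global optimality. This paper proves that, for the regularized least squares problem, finding even a \emph{local} minimizer is strongly NP-hard. Moreover, unless P $=$ NP, no polynomial-time algorithm finds a vector in $\R^n$ whose cosine with some local minimizer is at least $n^{-1/2+\gamma}$, for any fixed $\gamma>0$. The exponent is optimal, since a random guess has cosine of order $n^{-1/2}$. The result holds for matrices arbitrarily close to the identity. For the linearly constrained problem we prove the same bound for global minimizers, for every positive weight on the $L_2$ term. Finally, under the strong exponential time hypothesis, every algorithm that solves either problem within a factor $1+\epsilon$ needs time $L^{(1-O(\epsilon))/(16\epsilon^2)}$ on inputs of length $L$, and the constant $1/16$ is sharp. All results hold with and without nonnegativity constraints.
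\end{abstract}

\section{Introduction}

In sparse linear reconstruction one is given $\A\in\R^{m\times n}$ and $\bb\in\R^m$ and looks for a solution of $\A\x=\bb$ with few nonzero entries. Finding a sparsest solution is NP-hard \cite{Nat}, so the number of nonzero entries is usually replaced by a continuous regularizer. The $L_1$ norm is the standard convex choice. A nonconvex alternative that performs well on coherent matrices \cite{ELX,YLHX} is the case $\tau=1$ of
\[
f_\tau(\x):=\norm{\x}_1-\tau\norm{\x}_2,\qquad \tau>0 .
\]
It leads to the constrained problem
\begin{equation}\label{CP}\tag{CP}
\min_{\x\in\R^n} f_\tau(\x)\quad\text{subject to }\A\x=\bb
\end{equation}
and, for a penalty parameter $\lambda>0$, to the unconstrained problem
\begin{equation}\label{UP}\tag{UP}
\min_{\x\in\R^n}\ \norm{\A\x-\bb}_2^2+\lambda f_\tau(\x).
\end{equation}
Adding the constraint $\x\ge\zero$ gives problems (NCP) and (NUP), respectively.

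The closest earlier work is that of Ouyang and Yates \cite{OY}. They proved NP-hardness of (CP) for $\tau\in(0,\sqrt2)$, of (NCP) for $\tau>0$, and of (UP) and (NUP) for $\tau=1$ and $\lambda>0$. Their reductions start from the partition problem, so they rely on exponentially large numbers, and they concern exact global minimizers. The complexity of approximate solutions is posed in \cite{OY} as an open question. The methods used in practice \cite{YLHX,LY} are local, which raises the further question of whether a local minimizer can be found efficiently.

More is known about other regularizers. Minimization with the $L_p$ penalty, $0<p<1$, is strongly NP-hard \cite{GJY,CGWY}, although a local minimizer of the constrained $L_p$ problem can be found in polynomial time \cite{GJY}. Hardness of approximation is proved in \cite{CYW} for a large class of separable penalties, which does not contain $f_\tau$. For the ratio $\norm{\x}_1/\norm{\x}_2$, strong NP-hardness is proved in \cite{TZZ}, and almost polynomial inapproximability over subspaces is proved in \cite{Bha} under randomized quasipolynomial reductions. These hardness results do not apply to the difference of the two norms, and they do not concern local minimizers.

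In general quadratic programming, checking local optimality is hard \cite{MK}, and Ahmadi and Zhang \cite{AZ} proved that it is NP-hard to find a point near a local minimizer of an indefinite quadratic over a polytope. Their reduction is free to choose both the quadratic and the polytope. In (UP) there are no constraints, and the nonconvex term is the same in every instance.

\subsection{Our Contributions}

We strengthen the theorems of \cite{OY} by weakening what an algorithm is asked to do. For nonzero vectors write
\[
\cos(\z,\x):=\frac{|\z^\top\x|}{\norm{\z}_2\norm{\x}_2}.
\]

Our main result, Theorem \ref{thm:local}, concerns (UP) and (NUP) for all $\tau,\lambda>0$. It is strongly NP-hard to find a vector $\z$ with $\cos(\z,\x)\ge n^{-1/2+\gamma}$ for even one \emph{local} minimizer $\x$. This holds for square matrices with $\norm{\A-\I_n}_2\le\delta$, for any fixed $\gamma,\delta>0$. Neither parameter can be set to zero. A random vector has cosine of order $n^{-1/2}$ with any given vector, and for $\A=\I_n$ problem (UP) has a closed-form solution \cite{LY}. Theorem \ref{thm:con} gives the same cosine bound for global minimizers of (CP) and (NCP). It covers all $\tau>0$ and uses data with entries in $\{0,\pm1\}$.

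We then consider points with nearly optimal objective value, for $\tau\in(0,1]$. Under the strong exponential time hypothesis, Theorem \ref{thm:seth} shows that the running time exponent of any $(1+\epsilon)$-approximation algorithm is at least $\tau^2(1-6\epsilon)^2/(16\epsilon^2)$ for (CP) and (UP), and at least $\lfloor\tau^2(1+\epsilon)^4/(16\epsilon^2)\rfloor$ for (NCP) and (NUP). These bounds apply to arbitrary algorithms that read $\A$ and $\bb$ explicitly. The first has the optimal leading term, and the second is optimal up to an absolute additive constant.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The identity matrix is $\I$, the all-ones vector is $\one$, and the standard basis vectors are $\vc e_i$. The positive and negative parts of $\y$ are $\y^+,\y^-\ge\zero$, and $\y_S$ is its restriction to an index set $S$. For matrices, $\norm{\cdot}_2$ is the spectral norm. The size of a largest independent set of a graph $G$ is $\ind(G)$.

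The parameters $\tau$ and $\lambda$ are fixed positive rationals, the input $(\A,\bb)$ is rational, and algorithms are deterministic. A search task is \emph{strongly NP-hard} if a polynomial-time algorithm for it implies P $=$ NP, even when all numerators and denominators in the input are bounded by a polynomial in $n$.

\section{NP-Hardness of Locating Minimizers in Constrained $L_1-L_2$ Minimization}\label{sec:con}

This section shows that the minimizers of (CP) and (NCP) cannot be located much better than by guessing. We encode many instances of an NP-complete problem in separate blocks of variables, in such a way that a minimizer uses only one block and that block encodes a positive instance. Two NP-complete problems \cite{GJ} will be used, each with a size parameter $p\ge3$.
\begin{itemize}
\item \emph{One-in-three satisfiability.} Given a $0/1$ matrix $\vc C$ with $p$ columns and three ones in each row, is there $\vc u\in\{0,1\}^p$ with $\vc C\vc u=\one$?
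\item \emph{Independent set.} Given a graph $G$ on $p$ vertices, is $\ind(G)\ge p/3$?
\end{itemize}
In both cases, all 3-CNF formulas with at most $\ell$ clauses can be reduced to instances of one common size $p$, polynomial in $\ell$. For the first problem we pad with zero columns. For the second we repeat clauses and apply the usual reduction with three vertices per clause.

The following lemma explains why weak information about a minimizer suffices. Its proof is the classical pruning of a self-reduction tree \cite{For,Sel}; see \cite{FLN} for related results on approximating witnesses.

\begin{lemma}\label{lem:select}
Fix one of the two problems above. Suppose that any $R\ge2$ of its instances of a common size $p$ can be transformed in polynomial time into an optimization instance whose $n$ variables form $R$ blocks, one per instance. Suppose that each block has size $n_0(p)\ge2$, bounded by a polynomial in $p$. Let $X$ be a nonempty set of nonzero vectors associated with the optimization instance, and assume:
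\begin{itemize}
\item[$(\ast)$] if at least one of the $R$ instances is positive, then each $\x\in X$ is supported in a single block, and that block belongs to a positive instance.
\end{itemize}
If, for some fixed $\gamma>0$, a polynomial-time algorithm always finds $\z\neq\zero$ with $\cos(\z,\x)\ge n^{-1/2+\gamma}$ for some $\x\in X$, then $\mathrm P=\mathrm{NP}$.
\end{lemma}

\begin{proof}
Take $R=n_0^{\lceil1/\gamma\rceil}$. Then $n^{2\gamma}>n_0$, that is, $n^{-1+2\gamma}>1/R$. Given $R$ instances, run the algorithm and discard one instance on whose block $\z$ has the smallest Euclidean norm. That block carries at most a fraction $1/R$ of $\norm{\z}_2^2$. If some instance is positive, then by $(\ast)$ and the Cauchy--Schwarz inequality the block of some positive instance carries a fraction at least $n^{-1+2\gamma}>1/R$. Hence a positive instance remains.

Now let $\Phi$ be a 3-CNF formula on $N$ variables. Choose a polynomially bounded $p$ such that, for every partial assignment, the question whether it extends to a satisfying assignment reduces to an instance of size $p$. We maintain a list of assignments to the first $d$ variables, starting with the empty assignment for $d=0$. To pass from $d$ to $d+1$, extend every member in both ways. Then, as long as the list has at least $R$ members, apply the discarding step to $R$ of them. The list always has fewer than $2R$ members, and if $\Phi$ is satisfiable it always contains an extendable one. At $d=N$ we test all members. This decides $\Phi$ in polynomial time.
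\end{proof}

Problem (CP) allows negative entries. The next observation, which is used again in Section \ref{sec:value}, compares what they cost in the $L_1$ norm with what they gain in the $L_2$ norm.

\begin{lemma}\label{lem:round}
Let $\one^\top\y=1$ and $a=\norm{\y^-}_1$. Then $\hat\y:=\y^+/(1+a)$ is a probability vector, and
\[
\norm{\y}_1=1+2a,\qquad \norm{\y-\hat\y}_2\le\sqrt2\,a,\qquad \norm{\hat\y}_2^2\le\min\{1,\max_i y_i\}.
\]
\end{lemma}

\begin{proof}
We have $\norm{\y^+}_1=1+a$. The positive and negative parts of $\y-\hat\y$ are orthogonal, and each has $L_1$ norm $a$. Finally, $\norm{\hat\y}_2^2\le\max_i\hat y_i\le\min\{1,\max_i y_i\}$.
\end{proof}

Let $\vc C_1,\dots,\vc C_R$ be one-in-three instances of size $p$. We homogenize the equations $u_i+v_i=1$ used in \cite{OY}. Let $\y=(\vc u_j,\vc v_j)_{j\in[R]}$ with $\vc u_j,\vc v_j\in\R^p$, abbreviate $t_j:=u_{j,1}+v_{j,1}$, and impose
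\begin{equation}\label{eq:coninst}
\vc u_j+\vc v_j=t_j\one,\qquad \vc C_j\vc u_j=t_j\one\qquad(j\in[R]),\qquad \sum_{j=1}^R t_j=1 .
\end{equation}
Fix an integer $D$ with $2D>\tau^2$. The variable $\x$ consists of $D$ copies of $\y$, which further equations force to be equal. This is a system $\A\x=\bb$ with entries in $\{0,\pm1\}$. Block $j$ consists of the $2Dp$ coordinates in the copies of $(\vc u_j,\vc v_j)$.

\begin{proposition}\label{prop:con}
For this system, the sets of global minimizers of \textup{(CP)} and of \textup{(NCP)} are nonempty, do not contain $\zero$, and satisfy $(\ast)$.
\end{proposition}

\begin{proof}
The point with $\vc u_1=\frac13\one$, $\vc v_1=\frac23\one$ and all other blocks zero is feasible, while $\zero$ is not. Let $\x$ be feasible and put $a=\norm{\y^-}_1$. For each $i\in[p]$, the group of entries $(u_{j,i},v_{j,i})_{j\in[R]}$ sums to one. Lemma \ref{lem:round}, applied to the $p$ groups, gives $\norm{\y}_1=p+2a$ and $\norm{\y}_2\le\sqrt p+\sqrt2a$. Therefore
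\[
f_\tau(\x)=D\norm{\y}_1-\tau\sqrt D\norm{\y}_2\ge Dp-\tau\sqrt{Dp}+(2D-\tau\sqrt{2D})\,a .
\]
The coefficient of $a$ is positive. Thus $f_\tau$ is coercive on the feasible set, and minimizers exist.

If some $\vc C_j$ is positive, a binary solution placed in block $j$ attains the value $Dp-\tau\sqrt{Dp}$. Any feasible point with this value has $a=0$ and $\norm{\y}_2^2=p$, so each of its groups is a standard basis vector. In particular one $t_j$ equals $1$ and the others vanish. By nonnegativity and \eqref{eq:coninst}, the point is supported in block $j$, and $\vc u_j$ is a binary solution of $\vc C_j\vc u_j=\one$.
\end{proof}

\begin{theorem}\label{thm:con}
Let $\tau>0$ and $\gamma>0$. For each of \textup{(CP)} and \textup{(NCP)}, it is strongly NP-hard to find $\z\ne\zero$ such that $\cos(\z,\x)\ge n^{-1/2+\gamma}$ for some global minimizer $\x$. This holds on instances that have a minimizer and whose entries lie in $\{0,\pm1\}$.
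\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:con} with Lemma \ref{lem:select}.
\end{proof}

In particular, solving either problem exactly is strongly NP-hard for every $\tau>0$. The exponent $-1/2$ cannot be lowered. Every nonzero $\x\ge\zero$ has $\cos(\one,\x)\ge n^{-1/2}$. For an arbitrary $\x\neq\zero$, a uniformly random $\z\in\{\pm1\}^n$ has $\cos(\z,\x)\ge\frac12n^{-1/2}$ with probability at least $3/16$, by the Paley--Zygmund inequality.

\section{NP-Hardness of Locating Local Minimizers in Unconstrained $L_1-L_2$ Minimization}\label{sec:unc}

For (UP) and (NUP) we establish property $(\ast)$ for the set of \emph{all local} minimizers. We choose $\bb$ so that the linear part of the least squares term cancels the $L_1$ norm on a cone. On that cone the problem becomes the minimization of a Rayleigh quotient over nonnegative vectors.

Such quotients can encode independent sets, in the spirit of Motzkin and Straus \cite{MS}. Our matrix $\vc W_j$ below is of the type used by Belachew and Gillis \cite{BG}, for which local solutions correspond to \emph{maximal} sets and are easy to find. To exclude these easy solutions we use several uncoupled blocks with slightly different diagonal shifts. Only one block can then be active, and local optimality imposes a copositivity condition on each of the others. Copositivity is also the source of hardness in \cite{MK,AZ}.

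\subsection{The instance}

Let $G_1,\dots,G_R$ be graphs on $[p]$, with $R\ge2$ and $p\ge3$. The matrix $\vc B_j$ has $p$ columns, and its rows are the transposes of the following vectors:
\begin{itemize}
\item $p(\vc e_a+\vc e_{a'})$, $\vc e_a$ and $\vc e_{a'}$, for each edge $\{a,a'\}$ of $G_j$;
\item $\vc e_a-\vc e_{a'}$, $p\vc e_a$ and $p\vc e_{a'}$, for each nonadjacent pair $a<a'$;
\item $\frac{j}{2R}\vc e_a$, for each vertex $a$.
\end{itemize}
Put $d=(p-1)(p^2+1)$ and $o_j=(j/(2R))^2$, so that $0<o_1<\dots<o_R=1/4$. Then
\begin{equation}\label{eq:gram}
\vc B_j^\top\vc B_j=(d+o_j)\I+\vc W_j,\qquad
(\vc W_j)_{aa'}=\begin{cases}0&a=a',\\ p^2&\{a,a'\}\text{ is an edge of }G_j,\\ -1&\text{otherwise.}\end{cases}
\end{equation}
The absolute row sums of $\vc B_j^\top\vc B_j$ are at most $2p^3\le p^4$, so $\norm{\vc B_j}_2\le p^2$.

Fix a rational $\delta$ with $0<\delta<1/(3+6\tau)$, let $\eta=\delta/p^2$, and define
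\begin{equation}\label{eq:uncinst}
\A=\diag(\A_1,\dots,\A_R),\qquad
\A_j=\begin{bmatrix}\I_p&\zero\\ \eta\vc B_j&\I\end{bmatrix},\qquad
\bb=\frac\lambda2\vc c .
\end{equation}
Here $\vc c$ equals $1$ on the first $p$ coordinates of every block, which we call \emph{vertex coordinates}, and $0$ elsewhere. Each block has size $2p+3\binom p2$, and $\norm{\A-\I}_2\le\delta$. Consequently $\Q:=\A^\top\A$ is block diagonal and $\norm{\Q-\I}_2\le3\delta$.

Replacing $\x$ by $\frac\lambda2\x$ and dividing the objective by $\lambda^2/4$ affects neither supports nor local optimality. Since $\A^\top\vc c=\vc c$, the objective becomes
\begin{equation}\label{eq:F}
F(\x)=\x^\top\Q\x+2\big(\norm{\x}_1-\vc c^\top\x\big)-2\tau\norm{\x}_2+\norm{\vc c}_2^2 .
\end{equation}
As $\Q$ is positive definite, $F$ is coercive. Hence both (UP) and (NUP) have global minimizers, and so they have local minimizers.

\subsection{Structure of the local minimizers}

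We first determine the signs of a local minimizer.

\begin{lemma}\label{lem:sign}
Every local minimizer $\x$ of $F$, over $\R^n$ or over the nonnegative orthant, is nonzero, nonnegative, and supported on vertex coordinates.
\end{lemma}

\begin{proof}
All variations used below are feasible in both problems. For a vertex coordinate $i$ and $t>0$ we have $F(t\vc e_i)-F(\zero)=Q_{ii}t^2-2\tau t$, so $\x\ne\zero$. Put $\theta=\tau/\norm{\x}_2$. Differentiating in the coordinates of the support gives
\begin{equation}\label{eq:stat}
\big((\Q-\theta\I)\x\big)_i+\sign(x_i)-c_i=0\qquad\text{whenever }x_i\ne0 .
\end{equation}
Multiplying by $x_i$ and summing yields $\theta\norm{\x}_2^2=\x^\top\Q\x+\norm{\x}_1-\vc c^\top\x\ge\x^\top\Q\x$. Thus $\theta\ge1-3\delta$.

To bound $\theta$ from above, choose a unit vector $\vc h$ orthogonal to $\x$ as follows. If $\x$ has at least two nonzero entries, take $\vc h$ supported within the support of $\x$. Otherwise take $\vc h=\vc e_i$ for a vertex coordinate $i$ of a block on which $\x$ vanishes, which exists because $R\ge2$. In both cases, for small $t>0$,
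\[
F(\x+t\vc h)-F(\x)=t^2\,\vc h^\top\Q\vc h-2\tau\Big(\sqrt{\norm{\x}_2^2+t^2}-\norm{\x}_2\Big)
=t^2\big(\vc h^\top\Q\vc h-\theta\big)+O(t^4).
\]
The term linear in $t$ vanishes by \eqref{eq:stat} in the first case. In the second case it vanishes because $\vc h^\top\Q\x=0$ and $c_i=1$. Local optimality now gives $\theta\le1+3\delta$.

It follows that $\norm{\Q-\theta\I}_2\le6\delta$. For $x_i\ne0$, equation \eqref{eq:stat} then implies
\[
|\sign(x_i)-c_i|\le6\delta\norm{\x}_2=\frac{6\delta\tau}{\theta}\le\frac{6\delta\tau}{1-3\delta}<1 .
\]
The left side is an integer, so $\sign(x_i)=c_i=1$.
\end{proof}

The next proposition shows that a local minimizer is at least as good as every independent set in every other block.

\begin{proposition}\label{prop:local}
Let $\x$ be a local minimizer of $F$, over $\R^n$ or over the nonnegative orthant. Then $\x$ is a positive multiple of the indicator vector of an independent set $S$ of a single graph $G_j$, and
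\begin{equation}\label{eq:dominate}
|S|\ge\ind(G_{j'})+o_j-o_{j'}\qquad\text{for all }j'\ne j .
\end{equation}
In particular, $|S|\ge\ind(G_{j'})$ for all $j'\ne j$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:sign} we may identify $\x$ with its vertex part $\y=(\y_1,\dots,\y_R)\ge\zero$, which is nonzero. Let $\vc H=\diag(\vc W_j+o_j\I)_{j\in[R]}$. On nonnegative vectors supported on vertex coordinates, \eqref{eq:gram} and \eqref{eq:F} give
\begin{equation}\label{eq:cone}
F=(1+\eta^2d)\norm{\y}_2^2+\eta^2\,\y^\top\vc H\y-2\tau\norm{\y}_2+\norm{\vc c}_2^2 .
\end{equation}
Define $\vartheta=\y^\top\vc H\y/\norm{\y}_2^2$ and $\psi(\z)=\z^\top(\vc H-\vartheta\I)\z$. Comparing $\y$ with $\norm{\y}_2\z/\norm{\z}_2$ in \eqref{eq:cone}, we obtain
\begin{equation}\label{eq:psi}
\psi(\z)\ge0=\psi(\y)\qquad\text{for all }\z\ge\zero\text{ sufficiently close to }\y .
\end{equation}
Hence $(\vc H-\vartheta\I)\y$ vanishes on the support of $\y$, and $\psi$ is nonnegative on all vectors supported there. Moreover $\y_j^\top\vc W_j\y_j\ge\norm{\y_j}_2^2-\norm{\y_j}_1^2\ge(1-p)\norm{\y_j}_2^2$, so $\vartheta\ge1-p$.

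Let $\y_j\ne\zero$ and let $S$ be its support. If $S$ contained an edge $\{a,a'\}$ of $G_j$, then in block $j$ we would have
\[
\psi(\vc e_a-\vc e_{a'})=2(o_j-\vartheta-p^2)<2(p-p^2)<0,
\]
which is impossible. So $S$ is independent. The first-order condition therefore reads $(1+o_j-\vartheta)y_{j,a}=\sum_{a'\in S}y_{j,a'}$ for $a\in S$. Its right side is positive and does not depend on $a$. Thus $\y_j$ is constant on $S$, and
\begin{equation}\label{eq:vartheta}
\vartheta=1+o_j-|S| .
\end{equation}
The fractional part of $\vartheta$ is then $o_j$. Since the shifts are distinct, only one block of $\y$ is nonzero.

Finally, let $j'\ne j$ and let $\vc h$ be the indicator vector of a maximum independent set of $G_{j'}$, placed in block $j'$. As $\vc H$ is block diagonal,
\[
\psi(\y+t\vc h)=t^2\psi(\vc h)=t^2\ind(G_{j'})\big(1+o_{j'}-\ind(G_{j'})-\vartheta\big).
\]
By \eqref{eq:psi} this is nonnegative for small $t>0$, and \eqref{eq:vartheta} gives \eqref{eq:dominate}. The last claim follows from $|o_j-o_{j'}|<1$ and integrality.
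\end{proof}

\subsection{NP-hardness for all $\tau$ and $\lambda$}

We can now prove the main result.

\begin{theorem}\label{thm:local}
Let $\tau,\lambda,\gamma,\delta>0$. The following hold for each of \textup{(UP)} and \textup{(NUP)}, restricted to invertible square matrices with $\norm{\A-\I_n}_2\le\delta$ and at most three nonzero entries in each row.
\begin{enumerate}
\item[\textup{(a)}] It is strongly NP-hard to find $\z\ne\zero$ such that $\cos(\z,\x)\ge n^{-1/2+\gamma}$ for some local minimizer $\x$.
\item[\textup{(b)}] It is strongly NP-hard to find the support of a local minimizer, even on instances in which every local minimizer is global.
\end{enumerate}
\end{theorem}

\begin{proof}
After decreasing $\delta$ we may use the instances \eqref{eq:uncinst}. They have the stated form, and their numerators and denominators are bounded by a polynomial in $p$ and $R$.

For (a), Proposition \ref{prop:local} shows that every local minimizer is supported in one block $j$, and that $\ind(G_j)\ge|S|\ge\ind(G_{j'})$ for all $j'\ne j$. If some graph has an independent set of size at least $p/3$, then so does $G_j$. Hence the set of local minimizers satisfies $(\ast)$, and Lemma \ref{lem:select} applies.

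For (b), take $R=2$ and $G_1=G_2=G$. Since $o_2>o_1$, inequality \eqref{eq:dominate} excludes $j=2$. The support of every local minimizer is therefore a maximum independent set of $G$, in block $1$. By \eqref{eq:vartheta}, all local minimizers have the same $\vartheta$. Each of them minimizes \eqref{eq:cone} along its own ray, so each has the value $\norm{\vc c}_2^2-\tau^2/(1+\eta^2(d+\vartheta))$. A global minimizer is among them, and thus all of them are global.
\end{proof}

Since $\norm{\z-\x}_2^2\ge(1-\cos^2(\z,\x))\norm{\x}_2^2$, part (a) also rules out finding $\z$ with $\norm{\z-\x}_2^2\le(1-n^{-1+2\gamma})\norm{\x}_2^2$ for some local minimizer $\x$. The zero vector almost meets this requirement.

The matrices in Theorem \ref{thm:local} have restricted isometry constants at most $2\delta+\delta^2$ for every order. This does not conflict with recovery guarantees under that property. Such guarantees assume that $\bb$ is close to the image of a sparse vector, whereas here the residual at a minimizer is much larger than the minimizer itself.

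\section{Hardness of Approximating the Optimal Value}\label{sec:value}

A point may have a nearly optimal objective value while being far from all minimizers. We now study the cost of finding such a point. Throughout this section $\tau\in(0,1]$, so all four objectives are nonnegative. A \emph{$(1+\epsilon)$-approximation algorithm} returns, on every feasible instance, a rational feasible point whose value is at most $1+\epsilon$ times the infimum. Let $L$ be the bit length of $(\A,\bb)$, with all entries listed. We put
\[
\kappa=\kappa(\epsilon):=\frac{\tau^2(1+\epsilon)^4}{16\epsilon^2},\qquad t_*:=\frac{\tau(1+\epsilon)}{2\epsilon},
\]
and note that $\epsilon t_*^2=\tau\sqrt\kappa$. Hence, for every real $t$,
\begin{equation}\label{eq:square}
\epsilon t^2-(1+\epsilon)\tau t=\epsilon(t-t_*)^2-\tau\sqrt\kappa .
\end{equation}

We use the strong exponential time hypothesis (SETH) \cite{IP} in the following form, which is equivalent to the usual one by the sparsification lemma \cite{IPZ}. For every $\alpha_0<1$ there are $q$ and $c$ such that satisfiability of $q$-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O(2^{\alpha_0N})$.

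The reduction encodes an assignment as a Reed--Solomon codeword with $s$ symbols, any $k$ of which determine it. Each symbol is represented by a probability vector. If the formula is satisfiable, all $s$ vectors can be point masses. Otherwise their largest entries will sum to at most $k-1+o(1)$. To enforce this we use a variant of the Aaronson--Wigderson protocol \cite{AW}, which was brought into fine-grained hardness of approximation in \cite{ARW,KLM}. We write the protocol as linear equations between local distributions, in the manner of \cite{SA}. Because (CP) has no sign constraints, the analysis must also cover signed vectors.

\subsection{The instance}

Fix integers $2\le k\le s$ and a rational $\omega>0$. Let $\Phi$ be a $q$-CNF formula with $N$ variables and at most $cN$ clauses. Asymptotic notation refers to $N\to\infty$ with all other parameters fixed, and $N$ is assumed large. After adding unused variables and repeating clauses and literals, we may assume that $k$ divides $N$, that each clause has exactly $q$ literals, and that the clauses are indexed by $[M]\times[M]$ with $M=O(\sqrt N)$.

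\paragraph{Polynomials.} Let $\F$ be a field of characteristic two with $N\le|\F|<2N$, and fix distinct $\xi_1,\dots,\xi_M\in\F$. For an assignment $w\in\F_2^N$, $j\in[M]$ and $l\in[q]$, let $Y^w_{j,l}\in\F[X]$ be the polynomial of degree less than $M$ whose value at $\xi_u$ is $1$ if the $l$-th literal of clause $(u,j)$ is false under $w$, and $0$ otherwise. For $\beta\in\F$ put
\[
P^w_\beta=\sum_{j=1}^M\beta^{j-1}\prod_{l=1}^qY^w_{j,l}.
\]
Let $\Pi$ be the set of polynomials of degree less than $qM$ that vanish at all $\xi_u$. If $w$ satisfies $\Phi$, then $P^w_\beta\in\Pi$ for every $\beta$. If $w$ violates clause $(u,j)$, then $P^w_\beta(\xi_u)$ is a nonzero polynomial in $\beta$ of degree less than $M$. In that case $P^w_\beta\in\Pi$ for fewer than $M$ values of $\beta$.

For $\rho\in\F$, the map $H_\rho:\F_2^N\to\F^{qM}$ given by $H_\rho w=(Y^w_{j,l}(\rho)-Y^0_{j,l}(\rho))_{j,l}$ is $\F_2$-linear. We have
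\[
P^w_\beta(\rho)=\Psi_{\beta,\rho}(H_\rho w),\qquad\text{where}\quad
\Psi_{\beta,\rho}(z):=\sum_j\beta^{j-1}\prod_l\big(z_{j,l}+Y^0_{j,l}(\rho)\big).
\]

\paragraph{The code.} Let $\K$ be the field with $2^{N/k}$ elements. Identify $\F_2^N$, as an $\F_2$-vector space, with the polynomials over $\K$ of degree less than $k$. Let $E_1(w),\dots,E_s(w)$ be the values of $w$ at $s$ fixed distinct points of $\K$. Below, $T$ always ranges over the $k$-element subsets of $[s]$. Lagrange interpolation gives $\F_2$-linear maps $D_{T,i}:\K\to\F_2^N$ with
\[
w=\sum_{i\in T}D_{T,i}E_i(w)\qquad\text{for all }w\text{ and }T .
\]
The \emph{fingerprint} of a symbol $\sigma\in\K$ in position $i$ is
\[
h_{\rho,i}(\sigma):=(H_\rho D_{T,i}\sigma)_{T\ni i}\ \in\ \Gamma_i:=\prod_{T\ni i}\F^{qM}.
\]
A \emph{view} for $(\beta,\rho)\in\F^2$ is a tuple $v=(\pi,g_1,\dots,g_s)\in\Pi\times\Gamma_1\times\dots\times\Gamma_s$ such that
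\begin{equation}\label{eq:view}
\pi(\rho)=\Psi_{\beta,\rho}\Big(\sum_{i\in T}g_{i,T}\Big)\qquad\text{for every }T .
\end{equation}
Views exist: take $\pi=0$ and make each sum in \eqref{eq:view} equal to $-(Y^0_{j,l}(\rho))_{j,l}$. The sets $\Pi$ and $\Gamma_i$, and hence the set of views, have size $2^{O(\sqrt N\log N)}=2^{o(N)}$.

\paragraph{The equations.} We introduce a real vector $\mu_i$ indexed by $\K$ for each $i\in[s]$, and a real vector $\nu_{\beta,\rho}$ indexed by the views for each $(\beta,\rho)$. A vector evaluated on a set means the sum of the corresponding entries. For all $i,\beta,\rho,\rho'$, all $g\in\Gamma_i$ and all $\pi_0\in\Pi$, we impose
\begin{align}
\one^\top\mu_i&=1,\qquad \one^\top\nu_{\beta,\rho}=1,\label{eq:E1}\\
\nu_{\beta,\rho}(\{v:g_i=g\})&=\mu_i(h_{\rho,i}^{-1}(g)),\label{eq:E2}\\
\nu_{\beta,\rho}(\{v:\pi=\pi_0\})&=\nu_{\beta,\rho'}(\{v:\pi=\pi_0\}).\label{eq:E3}
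\end{align}
Let $\mu$ and $\nu$ be the concatenations of these vectors. Let $\A\x=\bb$ be the system \eqref{eq:E1}--\eqref{eq:E3} written in the variable $\x=(\mu,\ \omega|\F|^{-2}\nu)$. It has $m=2^{o(N)}$ rows and $n=s2^{N/k}+2^{o(N)}$ columns. It can be written down in time $2^{N/k+o(N)}$, including an exhaustive search for the irreducible polynomials defining the fields.

\subsection{The gap between satisfiable and unsatisfiable formulas}

Write $\E$ for the average over the indicated elements of $\F$, and put $\Delta=\binom skqM/|\F|$. Then $\Delta=o(1)$, and we assume $\Delta\le1$.

\begin{lemma}\label{lem:sound}
Suppose that $\Phi$ is unsatisfiable and that $(\mu,\nu)$ satisfies \eqref{eq:E1}. Let $r=\norm{\A\x-\bb}_1$, $a=\norm{\mu^-}_1$, $e_{\beta,\rho}=\norm{\nu_{\beta,\rho}^-}_1$ and $e=\E_{\beta,\rho}\,e_{\beta,\rho}$. Then
\[
\sum_{i=1}^s\max_\sigma\mu_i(\sigma)\le k-1+2s\Delta+a+2se+sr .
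\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ maximize $\mu_i$, and define the assignments $w_T=\sum_{i\in T}D_{T,i}\sigma_i$. Call $\beta$ \emph{exceptional} if $P^{w_T}_\beta\in\Pi$ for some $T$. No $w_T$ satisfies $\Phi$, so at most a fraction $\Delta$ of all $\beta$ are exceptional. Put $\Pi_{\beta,\rho}=\Pi$ if $\beta$ is exceptional, and otherwise
\[
\Pi_{\beta,\rho}=\{\pi\in\Pi:\ \pi(\rho)=P^{w_T}_\beta(\rho)\text{ for some }T\}.
\]
Distinct polynomials of degree less than $qM$ agree at fewer than $qM$ points. So if $\beta$ is not exceptional, each $\pi\in\Pi$ lies in $\Pi_{\beta,\rho}$ for at most a fraction $\Delta$ of all $\rho$.

Define $\bar\nu_\beta(\pi_0)=\E_\rho\,\nu_{\beta,\rho}(\{v:\pi=\pi_0\})$. The entries of $\bar\nu_\beta$ sum to one, and $\norm{\bar\nu_\beta^+}_1\le1+\E_\rho e_{\beta,\rho}$. Thus $\E_\rho\bar\nu_\beta(\Pi_{\beta,\rho})$ equals $1$ for exceptional $\beta$, and is at most $\Delta(1+\E_\rho e_{\beta,\rho})$ for all other $\beta$. Therefore
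\begin{equation}\label{eq:badmass}
\E_{\beta,\rho}\,\bar\nu_\beta(\Pi_{\beta,\rho})\le2\Delta+e .
\end{equation}

Now fix $(\beta,\rho)$. For a view $v$, let $\agr(v)$ be the number of $i$ with $g_i=h_{\rho,i}(\sigma_i)$. If this equality holds for all $i$ in some $T$, then $\sum_{i\in T}g_{i,T}=H_\rho w_T$, and \eqref{eq:view} gives $\pi\in\Pi_{\beta,\rho}$. Hence $0\le\agr(v)\le U(v)\le s$, where $U(v)=s$ if $\pi\in\Pi_{\beta,\rho}$ and $U(v)=k-1$ otherwise. We obtain
\begin{align*}
\sum_i\mu_i(\sigma_i)&\le a+\sum_i\mu_i\big(h_{\rho,i}^{-1}(h_{\rho,i}(\sigma_i))\big)\\
&\le a+r+\sum_v\nu_{\beta,\rho}(v)\agr(v)\\
&\le a+r+se_{\beta,\rho}+\sum_v\nu_{\beta,\rho}(v)U(v)\\
&\le a+r+se_{\beta,\rho}+k-1+(s-k+1)\big(\bar\nu_\beta(\Pi_{\beta,\rho})+r\big).
\end{align*}
The second line uses that the absolute residuals of \eqref{eq:E2} sum to at most $r$. The third uses $0\le U-\agr\le s$. The fourth uses \eqref{eq:E1} and the residuals of \eqref{eq:E3}, averaged over $\rho'$. Averaging over $(\beta,\rho)$, and using \eqref{eq:badmass} and $k\ge2$, proves the claim.
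\end{proof}

To treat the four problems together, define $C=2+s(m+1)$ and
\[
\Theta(\x)=f_\tau(\x)+C\norm{\A\x-\bb}_1,\qquad V_1=s+\omega-\tau\sqrt s,\qquad V_0=s+\omega-\tau\sqrt{k-1}.
\]

\begin{proposition}\label{prop:gap}
If $\Phi$ is satisfiable, then $\A\x=\bb$ has a solution $\x\ge\zero$ with $f_\tau(\x)\le V_1$. If $\Phi$ is unsatisfiable, then $\Theta(\x)\ge V_0-o(1)$ uniformly over $\x\ge\zero$. The latter bound holds over all $\x\in\R^n$ provided that
\begin{equation}\label{eq:signed}
(2-\sqrt2)\,\omega\sqrt{k-1}\ge\tau s .
\end{equation}
\end{proposition}

\begin{proof}
Let $w$ satisfy $\Phi$. Let $\mu_i$ be the point mass at $E_i(w)$, and let $\nu_{\beta,\rho}$ be the point mass at the tuple with $\pi=P^w_\beta$ and $g_i=h_{\rho,i}(E_i(w))$. This tuple is a view, because every sum in \eqref{eq:view} equals $H_\rho w$. Equations \eqref{eq:E1}--\eqref{eq:E3} hold, $\norm{\x}_1=s+\omega$, and $\norm{\x}_2\ge\sqrt s$.

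Now let $\Phi$ be unsatisfiable, and assume first that \eqref{eq:E1} holds. We use the notation of Lemma \ref{lem:sound}. Applying Lemma \ref{lem:round} to each $\mu_i$ and each $\nu_{\beta,\rho}$ gives $\norm{\x}_1=s+2a+\omega(1+2e)$ and
\[
\norm{\x}_2\le\norm{\mu}_2+\frac{\omega}{|\F|^2}\norm{\nu}_2
\le\Big(\sum_i\max_\sigma\mu_i(\sigma)\Big)^{1/2}+\sqrt2a+\frac{\omega}{|\F|}+\sqrt2\,\omega e .
\]
By Lemma \ref{lem:sound} and concavity, the square root is at most $\sqrt{k-1}+(2s\Delta+a+2se+sr)/(2\sqrt{k-1})$. Since $\tau\le1$ and $k\ge2$, it follows that
\[
f_\tau(\x)+sr\ge V_0-s\Delta-\frac{\omega}{|\F|}+\Big(\frac32-\sqrt2\Big)a+\Big((2-\sqrt2)\omega-\frac{\tau s}{\sqrt{k-1}}\Big)e .
\]
The last two terms vanish if $\x\ge\zero$, and they are nonnegative under \eqref{eq:signed}. In either case $f_\tau(\x)+sr\ge V_0-o(1)$.

For a general $\x$ with $r=\norm{\A\x-\bb}_1$, we correct the sum of each $\mu_i$ and each $\nu_{\beta,\rho}$ to one. We rescale the vector if it is nonnegative and nonzero, and otherwise we change one entry. This preserves nonnegativity and moves $(\mu,\nu)$ by at most $r$ in the $L_1$ norm. The equations have coefficients $0,\pm1$ in $(\mu,\nu)$, so the new residual is at most $(m+1)r$. Since $\omega\le|\F|^2$ for large $N$, the value of $f_\tau$ changes by at most $2r$. The bound for the corrected point now gives $\Theta(\x)\ge V_0-o(1)$.
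\end{proof}

\subsection{The lower bound on the running time}

\begin{theorem}\label{thm:seth}
Assume SETH. Let $\tau\in(0,1]$, $\lambda>0$, $\epsilon\in(0,1/6)$ and $\alpha\ge1$.
\begin{enumerate}
\item[\textup{(a)}] If \textup{(NCP)} or \textup{(NUP)} has a $(1+\epsilon)$-approximation algorithm with running time $O(L^\alpha)$, then $\alpha\ge\lfloor\kappa\rfloor$.
\item[\textup{(b)}] If \textup{(CP)} or \textup{(UP)} has such an algorithm, then $\alpha\ge\kappa_-:=\tau^2(1-6\epsilon)^2/(16\epsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\alpha\ge k$ whenever $k,s,\omega$ satisfy $(1+\epsilon)V_1<V_0$, that is,
\begin{equation}\label{eq:gapcond}
\epsilon(s+\omega)-(1+\epsilon)\tau\sqrt s+\tau\sqrt{k-1}<0,
\end{equation}
and, in case (b), also \eqref{eq:signed}.

For a constrained problem, run the algorithm on $(\A,\bb)$ and stop it when its time bound expires. For an unconstrained problem, run it on $(\Lambda\A,\Lambda\bb)$ with $\Lambda=CmN$. In that case the objective equals $\lambda f_\tau(\x)$ when $\A\x=\bb$, and for every $\x$ it is at least
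\[
\frac{\Lambda^2}{m}\norm{\A\x-\bb}_1^2+\lambda f_\tau(\x)\ge\lambda\Theta(\x)-\frac{\lambda^2C^2m}{4\Lambda^2}=\lambda\Theta(\x)-o(1).
\]
In all cases $L=2^{N/k+o(N)}$. We discard an output with a negative entry if the problem requires nonnegativity.

By Proposition \ref{prop:gap}, if $\Phi$ is satisfiable we receive a point with $\Theta(\x)\le(1+\epsilon)V_1+o(1)$. If it is not, any point we receive has $\Theta(\x)\ge V_0-o(1)$. So it suffices to evaluate $\Theta(\x)$ up to $o(1)$, for which we may truncate each entry to $O(N)$ binary places. With quasilinear integer arithmetic this takes time $2^{o(N)}L^\alpha$. We have thus decided $\Phi$ in time $2^{(\alpha/k+o(1))N}$. Since $\alpha/k$ does not depend on $q$ or $c$, SETH implies $\alpha\ge k$.

For (a), let $k=\lfloor\kappa\rfloor$. We may assume $k\ge2$, as otherwise there is nothing to prove. Let $s=\lceil t_*^2\rceil$. Since $\sqrt\kappa=t_*(1+\epsilon)/2\le t_*$, we have $s\ge k$. Also $0\le\sqrt s-t_*\le1/(2t_*)$, and so
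\[
\epsilon(\sqrt s-t_*)^2\le\frac{\epsilon}{4t_*^2}=\frac{\tau\sqrt\kappa}{4t_*^4}\le\frac{\tau}{4\kappa^{3/2}}<\frac{\tau}{2\sqrt\kappa}\le\tau\big(\sqrt\kappa-\sqrt{k-1}\big).
\]
By \eqref{eq:square}, condition \eqref{eq:gapcond} holds for all sufficiently small rational $\omega>0$.

For (b), let $k=\lceil\kappa_-\rceil$, and again assume $k\ge2$. Put $j=k-1<\kappa_-$ and $s=4j\ge k$, and choose a rational $\omega\in[7\tau\sqrt j,\,8\tau\sqrt j]$. Condition \eqref{eq:signed} holds because $7(2-\sqrt2)>4$. The left side of \eqref{eq:gapcond} is at most $\sqrt j\,\big(4\epsilon\sqrt j-\tau(1-6\epsilon)\big)$, which is negative because $j<\kappa_-$.
\end{proof}

For example, at $\tau=1$, an accuracy of one percent requires an exponent above $552$ for (CP) and (UP), and of at least $650$ for (NCP) and (NUP).

\subsection{Tightness of the lower bound}

We include a matching upper bound only to show that Theorem \ref{thm:seth} is tight, and claim no novelty for it. It combines the linearization of the $L_2$ term used in \cite{YLHX} with an enumeration of sparse directions as in \cite{Bar}, and with a tail estimate of the kind found in \cite{CWX}.

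\begin{proposition}\label{prop:upper}
There is an absolute constant $c_0$ such that, for all fixed $\tau\in(0,1]$ and $\lambda,\epsilon>0$, each of the four problems has a $(1+\epsilon)$-approximation algorithm with running time $O(L^{\kappa+c_0})$.
\end{proposition}

\begin{proof}
Since $\tau\le1$, the function $f_\tau$ is nondecreasing in each $|x_i|$. Let $k\ge\kappa(\epsilon)$ be an integer, and let $S$ index the $\min\{k,n\}$ largest entries of $\x$ in absolute value. We claim that
\begin{equation}\label{eq:tail}
\norm{\x}_1-\tau\norm{\x_S}_2\le(1+\epsilon)f_\tau(\x).
\end{equation}
This is clear if $\x$ vanishes outside $S$. Otherwise scale $\x$ so that $\min_{i\in S}|x_i|=1$, and put $g=\norm{\x}_2-\norm{\x_S}_2$ and $t=\sqrt k+g$. Then $\norm{\x_{S^c}}_1\ge\norm{\x_{S^c}}_2^2\ge2\sqrt k\,g+g^2$ and $f_\tau(\x_S)\ge k-\tau\sqrt k$. Hence $f_\tau(\x)=f_\tau(\x_S)+\norm{\x_{S^c}}_1-\tau g\ge t^2-\tau t$. By \eqref{eq:square},
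\[
\epsilon f_\tau(\x)-\tau g\ge\epsilon t^2-(1+\epsilon)\tau t+\tau\sqrt k\ge\tau(\sqrt k-\sqrt\kappa)\ge0,
\]
which is \eqref{eq:tail}. The case $\tau=\epsilon=k=1$ reads $\norm{\x}_1-\norm{\x}_\infty\le2f_1(\x)$.

Next, for $\x\ne\zero$, we discretize $\vc u=\x_S/\norm{\x_S}_2$. Let $|u_i|=\norm{\vc u}_\infty$, and let $\phi(\y)$ be the unit vector with $i$-th entry $\sign(u_i)(1-\norm{\y}_2^2)/(1+\norm{\y}_2^2)$ and remaining entries $2\y/(1+\norm{\y}_2^2)$. Then $\vc u=\phi(\y)$ for $\y=\vc u_{S\setminus\{i\}}/(1+|u_i|)$. For a positive integer $J$, round the entries of $\y$ toward zero to multiples of $1/J$. Call the result $\y'$ and put $\vc w=\phi(\y')$. Then
\[
1-\vc w^\top\vc u=\frac{2\norm{\y-\y'}_2^2}{(1+\norm{\y}_2^2)(1+\norm{\y'}_2^2)}\le\frac2J\norm{\y}_1\le\frac4Jf_1(\vc u).
\]
Extending $\vc w$ by zeros, we get $\norm{\x_S}_2-\vc w^\top\x\le\frac4Jf_1(\x_S)\le\frac4Jf_\tau(\x)$.

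Now take $k=\lfloor\kappa(\epsilon)\rfloor+1$. Choose $\epsilon'\in(0,\epsilon)$ with $\kappa(\epsilon')\le k$, and $J\ge4/(\epsilon-\epsilon')$. Enumerating $S$, $i$, the sign, and the grid points $\y'$ with entries in $[-1,1]$ gives a set $\mathcal W$ of $O(n^k)$ rational unit vectors. By \eqref{eq:tail} with $\epsilon'$,
\[
f_\tau(\x)\le\min_{\vc w\in\mathcal W}\big(\norm{\x}_1-\tau\vc w^\top\x\big)\le(1+\epsilon)f_\tau(\x)\qquad\text{for all }\x .
\]
For each $\vc w\in\mathcal W$, replace $f_\tau$ by $\norm{\x}_1-\tau\vc w^\top\x$. The result is a rational linear or convex quadratic program that is bounded below, so it can be solved exactly in polynomial time \cite{KTK}. A solution of the program with the least optimal value is a $(1+\epsilon)$-approximation.
\end{proof}

Under SETH, the best exponent is therefore $\kappa+O(1)$ for (NCP) and (NUP), and $\tau^2/(16\epsilon^2)+O(1/\epsilon)$ for (CP) and (UP).

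\section{Concluding Remarks}

The hardness of $L_1-L_2$ regularized least squares does not depend on asking for global optimality or exactness, nor on large numbers or ill-conditioning. Unless P $=$ NP, no polynomial-time algorithm locates even a local minimizer substantially better than a random guess, and this is so for matrices arbitrarily close to the identity. The same cosine bound holds for global minimizers of the constrained problems. Under SETH, a near-optimal objective value requires a running time exponent that grows like $\tau^2/(16\epsilon^2)$.

Several questions remain. Theorem \ref{thm:local} relies on second-order conditions, so it says nothing about finding first-order stationary points. Its proof also uses the least squares term, and we have not determined the complexity of finding a local minimizer of (CP) or (NCP). Finally, the bounds of Section \ref{sec:value} for (CP) and (UP) differ by $O(1/\epsilon)$ in the exponent. The loss comes from the weight $\omega$ that \eqref{eq:signed} requires to control negative entries. We do not know whether these two problems are in fact slightly easier to approximate than their nonnegative versions.

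\end{document}
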